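\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\tth}{\tilde{\theta}}

\begin{document}

\title{Exact Growth Exponents of LS-based Self-tuning Nonlinear Systems with Bounded Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For discrete-time systems with one unknown parameter and a nonlinearity of order $|y|^b$, the least-squares (LS) self-tuning regulator (STR) is known to be stable for $b<8$ without noise and for $b<4$ with Gaussian white noise. We show that under arbitrarily small bounded noise no $b>0$ guarantees mean-square stability, and we determine how severe the instability can be. With a known input gain, $n$ unknown parameters and $b<(n+1)^{1+1/n}/n$, the output energy up to time $t$ is at most $t^{\gamma_n(b)+o(1)}$ for an explicit $\gamma_n(b)>1$, and some system of the class attains this exponent. For one-parameter power laws with $b<4$ we find the exact worst-case order, which is $t^3$ for $\theta y^2$ and $t^{15}$ for $\theta y^3$.
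\end{abstract}

\section{Introduction}

How fast a nonlinearity the LS-based STR can handle depends on the noise. Consider
$$
y_{t+1}=\theta f(y_t)+u_t+w_{t+1},\qquad f(y)=O(1)+O(|y|^b),
$$
with an unknown scalar $\theta$. Without noise, the regulator is stable for $b<8$ \cite{GW}. With Gaussian white noise the critical value is $b=4$, and no feedback law does better \cite{G97}. For several unknown parameters, the number $4$ is replaced by a polynomial criterion (see \cite{XG,LL,LiuLi}, and \cite{Liu} for an unknown input gain). The same thresholds govern stabilizability under bounded noise, where the stabilizing controllers are of a different kind \cite{LX,LXG}. For the scalar linear system, even the optimal worst-case peak is now known \cite{Ho}.

Much less is known about the LS-based STR itself under bounded noise. Parameter drift followed by a burst is a classical failure of adaptive algorithms \cite{E,A,Ts}. Xu and Li \cite{XL} established it for this regulator: when $f(y)=y$, an arbitrarily small noise can make the ratio $\sum_{i\le t}y_i^2/\sum_{i\le t}w_i^2$ unbounded. Their theorem gives no rate. Nor does it say whether the mean square $t^{-1}\sum_{i\le t}y_i^2$ stays bounded, because the noise energy may be far below $t$. So how strong can the instability be, and which number takes the place of $8$ and $4$?

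This note answers both questions. The number is $0$: for every $b>0$, the regulator fails to be mean-square stable for some system of growth order $b$, from all initial values and at all noise levels. The failure nevertheless has an exact limit. For $n$ unknown parameters and $b<b_n\triangleq(n+1)^{1+1/n}/n$, we compute the largest possible growth exponent $\gamma_n(b)$ of the output energy. For $b\ge b_n$, no finite exponent serves the whole class. We also find the exact worst-case order for $f(y)=|y|^b$ with $0<b<4$. Among these pure powers, instability begins exactly at $b=1$.

Our noises follow the two-stage plan of \cite{XL}, a slow drift and then a burst. Our upper bound starts from the usual LS energy identity and determinant ratios (cf.\ \cite{G95,G97}), and passes to a subsequence of records as in \cite{LL,LiuLi}. To obtain the exact exponent, we must also track the error stored during the drift, which is used up once the burst has excited every direction of the parameter space. For $n\ge2$, the worst noise therefore keeps one direction almost unexcited for a suitably chosen number of steps.

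\section{Main Results}

We study the system
\begin{equation}\label{model}
y_{t+1}=\theta^\top\phi_t+u_t+w_{t+1},\qquad \phi_t=f(y_t,\dots,y_{t-p+1}),\quad t\ge0,
\end{equation}
with scalar output $y_t$, input $u_t$ and noise $w_t$. The map $f:\mathbb R^p\to\mathbb R^n$ is known and $\theta\in\mathbb R^n$ is not.

\begin{ass}\label{A1}
The noise satisfies $\sup_t|w_t|\le w$ for a given $w>0$.
\end{ass}

\begin{ass}\label{A2}
$\|f(x)\|\le L(1+\|x\|^b)$ for some $L>0$ and $0<b<b_n$.
\end{ass}

Here $b_n=\min_{z>1}z^{n+1}/(z^n-1)$ is the threshold given by the polynomial criterion when all its exponents are set equal; in particular $b_1=4$. Starting from any $\theta_0$ and any positive definite $R_0$, the LS-based STR is
$$
R_{t+1}=R_t+\phi_t\phi_t^\top,\qquad
\theta_{t+1}=\theta_t+R_{t+1}^{-1}\phi_t(y_{t+1}-u_t-\theta_t^\top\phi_t),\qquad
u_t=-\theta_t^\top\phi_t .
$$
With $\tth_t\triangleq\theta-\theta_t$, the closed loop is $y_{t+1}=\tth_t^\top\phi_t+w_{t+1}$. Call a noise \emph{admissible} if it satisfies Assumption \ref{A1}, and put
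$$
W_t\triangleq3+\sum_{i=1}^tw_i^2,\qquad
J_t\triangleq\sup_{\text{admissible noises}}\ \sum_{i=1}^ty_i^2 .
$$
The positive constants $C,c$ may depend on $f,\theta,w$ and the initial values, but not on the time or the noise sequence. We write $A\asymp B$ if $cB\le A\le CB$ for all large values of the time parameter, and $x^\pm\triangleq\max\{\pm x,0\}$.

For each integer $s\ge0$, define $h^s_k=0$ for $k<0$, $h^s_0=1$, and for $k\ge 0$,
\begin{equation}\label{h}
h^s_{k+1}=b\,\big(h^s_k-h^s_{k-d_k}\big)^+,\qquad
d_k=\begin{cases}n,&k<s+n,\\ n-1,&k\ge s+n.\end{cases}
\end{equation}
The exponent is
$$
\gamma_n(b)\triangleq\max_{s\ge0}\ \sum_{k\ge s}h^s_k .
$$
By Lemma \ref{weights} below, only finitely many terms are involved, and $\gamma_n(b)\ge1+b+\dots+b^n$, with equality for $b\le1$. Other values are $\gamma_1(2)=4$, $\gamma_1(3)=18$ and $\gamma_2(2)=22$.

\begin{thm}\label{T1}
Let $n\ge1$, $0<b<b_n$ and $\gamma=\gamma_n(b)$.\\
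(i) Under Assumptions \ref{A1} and \ref{A2}, for any $\theta$ and any initial values,
$$
\sum_{i=1}^ty_i^2\le C\,W_t^{\gamma}(\log W_t)^C,\qquad t\ge1 .
$$
If $n=1$, the logarithmic factor can be omitted.\\
(ii) There is a continuous $f$ satisfying Assumption \ref{A2}, with $p=n+2$, such that for any $\theta$, any initial values and any $w>0$, we have $J_t\ge ct^\gamma$ for all large $t$. Moreover, a single admissible noise gives
\begin{equation}\label{single}
\varlimsup_{t\to\infty}\frac{\log\sum_{i=1}^ty_i^2}{\log t}=\gamma .
\end{equation}
\end{thm}

Lemma \ref{weights} also shows that $\gamma_n(b)\to\infty$ as $b\uparrow b_n$. Since the class of systems grows with $b$, no finite exponent is valid for the whole class when $b\ge b_n$.

The map in (ii) is built for the purpose. The next theorem treats familiar ones. Let $g_{-1}=0$, $g_0=1$, $g_{k+1}=b(g_k-g_{k-1})^+$, and
$$
\kappa(b,\mu)\triangleq\max_{k\ge0}\,(g_{k+1}+\mu g_k).
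$$
For $n=1$, $h^s_k$ equals $g_k$ when $k\le s+1$ and vanishes afterwards. Hence $\gamma_1(b)=\kappa(b,1)$.

\begin{thm}\label{T2}
Let $n=p=1$ and $0<b<4$. For any $\theta$, any initial values and any $w>0$:\\
(i) if $f(y)=(y^+)^b$, then $J_t\asymp t^{\gamma_1(b)}$;\\
(ii) if $f(y)=|y|^b$ or $f(y)=|y|^b\operatorname{sgn}y$, then
$$
J_t\asymp\begin{cases}t,&0<b<1,\\ t\log^2t,&b=1,\\ t^{\kappa(b,\,1-1/b)},&1<b<4,\end{cases}
$$
and for $b<1$ every admissible noise gives $\sum_{i=1}^ty_i^2\le CW_t$.
\end{thm}

For $b=2$ we have $(g_k)_{k\ge0}=(1,2,2,0,\dots)$, and for $b=3$ we have $(1,3,6,9,9,0,\dots)$. So $J_t\asymp t^3$ for $f(y)=y^2$, and $J_t\asymp t^{15}$ for $f(y)=y^3$.

\section{Proof of Theorem \ref{T1}}

Three lemmas lead to the upper bound, and a fourth supplies the amplitudes of the worst burst. Put
$$
V_t\triangleq\tth_t^\top R_t\tth_t,\qquad q_t\triangleq1+\phi_t^\top R_t^{-1}\phi_t=\det R_{t+1}/\det R_t .
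$$
The algorithm gives
\begin{equation}\label{upd}
\tth_{t+1}=\tth_t-R_{t+1}^{-1}\phi_ty_{t+1},\qquad R_{t+1}\tth_{t+1}=R_t\tth_t-\phi_tw_{t+1}.
\end{equation}
Since $\phi_t^\top R_{t+1}^{-1}\phi_t=1-1/q_t$, it follows that
\begin{equation}\label{energy}
V_{t+1}+y_{t+1}^2/q_t=V_t+w_{t+1}^2 .
\end{equation}
We also allow $s=\infty$ in \eqref{h}, meaning $d_k\equiv n$, and we drop the superscript when $s$ is fixed. Note that $h^s_k=h^\infty_k$ for $k\le s+n$.

\begin{lem}\label{weights}
Let $0<b<b_n$.\\
(i) For each $s$ there is a finite $K_s\ge n+1$ such that $h^s_k>0$ exactly for $0\le k<K_s$, and $h^s_{k+1}/h^s_k$ is nonincreasing on this range. Moreover, $\bar K\triangleq\sup_sK_s<\infty$.\\
(ii) Let $\sigma$ be the least $k\ge0$ with $h^\infty_{k+1}\le2h^\infty_k$, and let $s\ge\sigma$. Then $h^s_{k+1}>2h^s_k$ for $0\le k<\sigma$, and $h^s_{k+1}\le2h^s_k$ for $k\ge\sigma$. If $\sigma>0$, then $b>2$ and $h^s_k\ge h^s_\sigma$ for $\sigma\le k<\sigma+n$.\\
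(iii) $\gamma_n(b)\ge1+b+\dots+b^n$, with equality if $b\le1$, and $\gamma_n(b)\to\infty$ as $b\uparrow b_n$.
\end{lem}

\begin{proof}
(i) We have $h_k=b^k$ for $0\le k\le n$, and once the sequence reaches zero it stays there. Let $\chi_k=h_k/h_{k-1}$. If $k\ge n$ and $h_k>0$, then
\begin{equation}\label{chi}
\chi_{k+1}=b(1-1/\Pi_k)^+,\qquad \Pi_k\triangleq\chi_k\chi_{k-1}\cdots\chi_{k-d_k+1},
\end{equation}
where an empty product is $1$. In particular, $\chi_{n+1}<b=\chi_n$. Suppose $\chi_1\ge\dots\ge\chi_k>0$ with $k>n$. Then $\Pi_{k-1}>1$, so the largest factor of $\Pi_{k-1}$ exceeds $1$. Hence $\Pi_k\le\Pi_{k-1}$, whether $d_k=d_{k-1}$ or $d_k=d_{k-1}-1$. This gives $\chi_{k+1}\le\chi_k$.

If all $h_k$, $k\ge0$, were positive, then $\Pi_k>1$ for all $k\ge n$, and $\chi_k$ would decrease to a limit $z\ge1$. By \eqref{chi}, $z\le b(1-z^{-n})$, contrary to $b<b_n$. So $K_s$ is finite. Since $h^s=h^\infty$ for $s\ge K_\infty$, so is $\bar K$.

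(ii) The first assertion follows from (i). If $\sigma>0$, then $b=h_1>2$. If also $\sigma\le k<\sigma+n$ and $h_k\ge h_\sigma$, then $h_{k-n}\le h_{\sigma-1}<h_k/2$, so $h_{k+1}>h_k$. Induction on $k$ proves the rest.

(iii) Take $s=0$ for the inequality. If $b\le1$, then $h^s_{n+1}=0$ for every $s$, which gives equality. Finally, $z=(n+1)^{1/n}$ satisfies $z=b_n(1-z^{-n})$. So for $b=b_n$ and $s=\infty$, \eqref{chi} yields $\chi_k\ge z$ for all $k$, and $h_k^\infty\ge z^k$. Now $h^\infty_k$ is continuous in $b$, and $\gamma_n(b)\ge h^k_k=h^\infty_k$ for every $k$.
\end{proof}

In the next lemma, $\lambda^k_i$ will be the logarithms of the eigenvalues of an information matrix, $k$ steps before the top of a burst. Thus $k$ runs backwards in time.

\begin{lem}\label{levels}
Let $v>0$ and $z_0\ge z_1\ge\dots\ge z_{\bar K-1}\ge0$, with $z_{\bar K-1}\ge v$ if $b>2$. Suppose that $\lambda^{\bar K}_1=\dots=\lambda^{\bar K}_n=0$ and
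\begin{equation}\label{inter}
z_k\ge\lambda^k_1\ge\lambda^{k+1}_1\ge\lambda^k_2\ge\lambda^{k+1}_2\ge\dots\ge\lambda^k_n\ge\lambda^{k+1}_n,\qquad0\le k<\bar K .
\end{equation}
Then for some finite $s$,
\begin{equation}\label{dual}
\sum_{k=0}^{\bar K-1}h^s_k\Big[\sum_{i=1}^n(\lambda^k_i-\lambda^{k+1}_i)+(v-\lambda^{k+1}_n)^+\Big]
\le v\sum_{k\ge s}h^s_k+\frac1b\sum_{k=0}^{\bar K-1}h^s_{k+1}z_k .
\end{equation}
\end{lem}

\begin{proof}
For $\zeta>0$, with $k$ ranging over $\{0,\dots,\bar K-1\}$, define
$$
\mathcal S_\zeta=\{k:\lambda^{k+1}_i<\zeta\le\lambda^k_i\text{ for some }i\},\quad
\mathcal I_\zeta=\{k:z_k\ge\zeta\},\quad
e(\zeta)=\min\{k:\lambda^{k+1}_n<\zeta\}.
$$
Then $\mathcal I_\zeta$ is an initial segment containing $\mathcal S_\zeta$, and $e(\zeta)$ is nonincreasing. By \eqref{inter}, the number of elements of $\mathcal S_\zeta$ that are at least $k$ equals $\#\{i:\lambda^k_i\ge\zeta\}$. Hence $\mathcal S_\zeta$ has at most $n-1$ elements above $e(\zeta)$ and none below it, and it contains $e(\zeta)$ if $e(\zeta)>0$.

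Choose $s=\max\{e(v),\sigma\}$. Write $h(\mathcal S)=\sum_{k\in\mathcal S}h_k$ and $F_\zeta=b^{-1}\sum_{k\in\mathcal I_\zeta}h_{k+1}$. We claim that
\begin{equation}\label{count}
h(\mathcal S)\le F_\zeta\quad\text{if }\ \mathcal S\subset\mathcal I_\zeta,\ \ |\mathcal S|\le n\ \text{ and }\ |\mathcal S\cap(s,\infty)|\le n-1 .
\end{equation}
Fix $\omega>0$. By Lemma \ref{weights}(i), the set $\{k\in\mathcal I_\zeta:h_k>\omega\}$ is empty or an interval, starting at $k_0$ say. An element $k$ of it satisfies $h_{k-d_k}\le\omega$ whenever $k-d_k<k_0$. This holds for $k\le k_0+n-2$, and also for $k=k_0+n-1$ if $k_0\le s$. Therefore
$$
\#\{k\in\mathcal S:h_k>\omega\}\le\#\{k\in\mathcal I_\zeta:h_{k-d_k}\le\omega<h_k\}.
$$
Integrating over $\omega$ and using \eqref{h} proves \eqref{count}.

If $\zeta>v$, then $e(\zeta)\le s$, so $h(\mathcal S_\zeta)\le F_\zeta$. For $\zeta\le v$ and $e=e(\zeta)$, we show that
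\begin{equation}\label{low}
h(\mathcal S_\zeta)+\sum_{k\ge e}h_k\le F_\zeta+\sum_{k\ge s}h_k .
\end{equation}
For $e=s$ this is \eqref{count}. In the other cases, put $\mathcal S'=\mathcal S_\zeta\setminus\{e\}$, which has at most $n-1$ elements.

If $e>s$, then $e\in\mathcal I_\zeta$, so $s\in\mathcal I_\zeta$. Applying \eqref{count} to $\mathcal S'\cup\{s\}$ gives $h(\mathcal S_\zeta)\le F_\zeta+h_e-h_s$. By Lemma \ref{weights}(ii), $h_e-h_s\le\sum_{k=s}^{e-1}h_k$, and \eqref{low} follows.

If $e<s$, then $e(v)<s$, so $s=\sigma>0$. Thus $b>2$ and $\mathcal I_\zeta=\{0,\dots,\bar K-1\}$. Let $j$ be the least element of $\{s,\dots,s+n-1\}\setminus\mathcal S'$. Then $h_j\ge h_s>0$, so $j\in\mathcal I_\zeta$, and $\mathcal S'\cup\{j\}$ contains $s$. So \eqref{count} again gives $h(\mathcal S_\zeta)\le F_\zeta+h_e-h_s$. This time Lemma \ref{weights}(ii) gives $h_s-h_e\ge\sum_{k=e}^{s-1}h_k$, and \eqref{low} follows.

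The left side of \eqref{dual} equals $\int_0^\infty h(\mathcal S_\zeta)\,d\zeta+\int_0^v\sum_{k\ge e(\zeta)}h_k\,d\zeta$, and its last term on the right equals $\int_0^\infty F_\zeta\,d\zeta$. Integration over $\zeta$ therefore proves the lemma.
\end{proof}

\begin{lem}\label{peak}
Under Assumptions \ref{A1} and \ref{A2}, fix $T\ge1$. Put $W=W_T$ and $P=\max\{W,\max_{t\le T}y_t^2\}$.\\
(i) $P\le CW^{\gamma_n(b)}(\log W)^C$.\\
(ii) If $n=1$, $M\ge1$ and $|\tth_t|\le M$ for all $t\le T$, then $P\le CW+C\max_{k\ge0}W^{g_{k+1}}M^{2g_k}$.\\
(iii) For every $\delta>0$, $\sum_{t=1}^Ty_t^2\le C(W^{1+\delta}+P/\delta)$.
\end{lem}

\begin{proof}
By \eqref{energy}, for $0\le t<T$,
\begin{equation}\label{basic}
V_{t+1}\le CW,\qquad\sum_{i<T}y_{i+1}^2/q_i\le CW,\qquad y_{t+1}^2\le q_t(V_t+w^2).
\end{equation}
Omitting earlier regressors from $R_t$ can only increase $q_t$. So for any $\mathcal T\subset\{0,\dots,T-1\}$,
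\begin{equation}\label{det}
\prod_{t\in\mathcal T}q_t\le\frac{\det(R_0+\sum_{t\in\mathcal T}\phi_t\phi_t^\top)}{\det R_0}\le(1+C|\mathcal T|P^b)^n .
\end{equation}
In particular, $\mathcal B\triangleq\{t<T:q_t>2\}$ has at most $C\log P$ elements.

The outputs up to time $p$ are bounded by a constant. For (i) and (ii) we may thus assume that $P=y_{t^*+1}^2$ with $p\le t^*<T$. Let $\tau$ be the largest $t\in[p,t^*]$ for which $\{t-p,\dots,t-1\}$ misses $\mathcal B$, and let $\tau=p$ if there is none. Then $t^*-\tau\le p|\mathcal B|$. Put $U=2+V_{\tau-p}\le CW$. By \eqref{energy} and \eqref{basic}, all of $V_\tau,y_\tau^2,\dots,y_{\tau-p+1}^2$ are at most $CU$.

Let $\psi_t=R_\tau^{-1/2}\phi_t$ and $\hat R_t=I+\sum_{i=\tau}^{t-1}\psi_i\psi_i^\top$. For $\tau\le t\le t^*$, \eqref{upd} gives
$$
V_t^{1/2}\le\Big(\frac{V_\tau}{\lambda_{\min}(\hat R_t)}\Big)^{1/2}+w\sum_{i=\tau}^{t-1}\|R_t^{-1/2}\phi_i\| .
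$$
Each term of the sum is at most $1$, so the sum is at most $C\log P$. If $n=1$, then $R_j\ge2R_{j-p}$ for $\tau<j\le t^*$. In that case $\phi_i^2/R_t\le2^{-\lfloor(t-i-1)/p\rfloor}$ and the sum is at most $C$. Set $\Lambda=1$ if $n=1$, and $\Lambda=\log^2P$ otherwise. By \eqref{basic},
\begin{equation}\label{step}
y_{t+1}^2\le C_1\Lambda\,q_t\max\{1,U/\lambda_{\min}(\hat R_t)\},\qquad\tau\le t\le t^* .
\end{equation}
We take $C_1\ge1$ so large that $Y\triangleq2C_1\Lambda U$ bounds $y_\tau^2,\dots,y_{\tau-p+1}^2$.

Call $t\in[\tau,t^*]$ a record if $y_{t+1}^2>\max\{Y,y_\tau^2,\dots,y_t^2\}$. If there is no record, then $P\le C\Lambda W$, which implies (i) and (ii). Otherwise list the records as $t_0>t_1>\dots>t_{r-1}$. Put $x_k=\log y_{t_k+1}^2$ for $k<r$, and $x_k=\log Y$ for $k\ge r$. Then $x_k$ is nonincreasing and $x_0=\log P$.

Let $v=\log U$. Take $\rho=0$ for (i), and $\rho=(v-2\log M)^+$ for (ii). In both cases $0\le\rho\le v$ and $\lambda_{\min}(R_\tau)\ge c\exp(\rho)$; for (ii) this uses $U\le CM^2R_\tau$. By \eqref{step}, every record has $q_t>2$. Together with Assumption \ref{A2}, this gives
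\begin{equation}\label{psi}
1<\|\psi_{t_k}\|^2\le C\exp(bx_{k+1}-\rho),\qquad k<r .
\end{equation}
For $0\le k\le\bar K$, let $\lambda^k_1\ge\dots\ge\lambda^k_n$ be the logarithms of the eigenvalues of
$$
A_k\triangleq I+\sum_{k\le j<\min\{r,\bar K\}}\psi_{t_j}\psi_{t_j}^\top .
$$
Put $z_k=bx_{k+1}-\rho+C_2$. If $C_2>0$ is large enough, \eqref{psi} shows that $z_k\ge\lambda^k_1\ge0$ for all $k<\bar K$. The other inequalities in \eqref{inter} are the interlacing of eigenvalues under a positive semidefinite update of rank at most one. If $b>2$, then $z_k\ge bv-\rho\ge v$. So Lemma \ref{levels} applies.

For $k<\min\{r,\bar K\}$ we have $\hat R_{t_k}\ge A_{k+1}$, and hence $q_{t_k}\le\det A_k/\det A_{k+1}$. Then \eqref{step} yields
$$
x_k\le\sum_{i=1}^n(\lambda^k_i-\lambda^{k+1}_i)+(v-\lambda^{k+1}_n)^++\log(2C_1\Lambda).
$$
For $r\le k<\bar K$ this holds by the definition of $Y$. Multiply by $h_k$, sum, and use \eqref{dual}. As $h_0=1$ and $h_{\bar K}=0$, all $x_k$ with $k\ge1$ cancel, leaving
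\begin{equation}\label{top}
\log P\le v\sum_{k\ge s}h_k-\frac\rho b\sum_{k\ge1}h_k+C\log(2\Lambda).
\end{equation}
With $\rho=0$ we get $P\le CW^{\gamma_n(b)}(\log P)^C$. Thus $\log P\le C\log W$, and (i) follows. If $n=1$, then $b^{-1}\sum_{k\ge1}h_k\ge\sum_{k=0}^s(h_k-h_{k-1})=g_s$. So \eqref{top} gives $\log P\le vg_{s+1}+(v-\rho)g_s+C$, which proves (ii).

For (iii), let $\mathcal T=\{t<T:q_t>2W^\delta\}\subset\mathcal B$. By (i) and \eqref{det}, $\delta|\mathcal T|\log W\le C\log W$. So the times in $\mathcal T$ contribute at most $CP/\delta$ to $\sum y_{t+1}^2$. By \eqref{basic}, the others contribute at most $CW^{1+\delta}$.
\end{proof}

\begin{lem}\label{primal}
There are integers $K>m\ge n$, with $m=1$ if $n=1$, that have the following property. Define $a_k=0$ for $k\le0$, $a_1=1$, and
$$
a_{k+1}=\begin{cases}1+b\Delta_k,&1\le k\le m,\\ b\Delta_k,&m<k<K,\end{cases}
\qquad
\Delta_k\triangleq\begin{cases}a_k-a_{k-n+1},&k<m,\\ a_m,&k=m,\\ a_k-a_{k-n},&k>m.\end{cases}
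$$
Then $a_k>0$ and $\Delta_k>0$ for $1\le k<K$, and $a_K=\gamma_n(b)$.
\end{lem}

\begin{proof}
Let $s$ attain the maximum defining $\gamma_n(b)$, and let $K=K_s$. If $K\le s+n$, then $s'=K-n-1$ satisfies $0\le s'<s$ and $h^{s'}_k=h^s_k$ for $k<K$, so $s'$ gives a larger sum. Hence $m\triangleq K-1-s\ge n$. If $n=1$, then $K\le s+2$, so $m=1$.

Put $c_j=h_{K-1-j}$, which is positive for $0\le j<K$ and zero for $j\ge K$. For $j\ge1$, let $\pi(j)=j+n-1$ if $j+n\le m$, and $\pi(j)=j+n$ otherwise. Then $\pi(j)>j$, and the two recursions read
$$
c_{j-1}=b(c_j-c_{\pi(j)})\quad(1\le j<K),\qquad
a_{k+1}=\beta_k+ba_k-b\sum_{j:\,\pi(j)=k}a_j\quad(0\le k<K),
$$
where $\beta_k=1$ for $k\le m$ and $\beta_k=0$ otherwise. Induction on $k$ shows that, for any forcing sequence $\beta$,
$$
c_{k-1}a_k=\sum_{j=0}^{k-1}c_j\beta_j+b\sum_{1\le j<k\le\pi(j)}c_{\pi(j)}a_j,\qquad1\le k\le K .
$$
So $a_1,\dots,a_K$ are positive whenever $\beta\ge0$ and $\beta_0>0$. For our $\beta$, this gives $\Delta_k>0$ for $m\le k<K$, and $a_K=\sum_{j\le m}c_j=\gamma_n(b)$. Finally, for $1\le k\le m$, the difference $a_k-a_{k-1}$ equals the solution with forcing $(1,0,0,\dots)$, and is therefore positive. Hence $\Delta_k>0$ for $1\le k<m$ as well.
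\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
Statement (i) follows from Lemma \ref{peak}(i) and (iii) with $\delta=\gamma-1$. For $n=1$, use Lemma \ref{peak}(ii) with $M=CW^{1/2}$, which is allowed by \eqref{basic}.

For (ii), take
$$
\phi_t=(1+|y_{t-n-1}|)^b\,\tanh(y_t^-)\,\big(\tanh(y_t+y_{t-1}),\dots,\tanh(y_t+y_{t-n})\big)^\top .
$$
Under zero noise, (i) shows that $\tth_t^\top\phi_t=y_{t+1}\to0$. So an admissible noise can make the output zero in finitely many steps. After a fixed shift of time, we may assume $y_0=0$.

The noise acts in rounds of $n+2$ steps. A round starts at a time $t$ with $Z\triangleq y_t\ge0$. While the output is nonnegative, the regressor vanishes, the estimator does not move, and the next output equals the noise. We may therefore choose $y_{t+1},\dots,y_{t+n}$ freely in $[0,w]$, and then $y_{t+n+1}=-w/2$. In this way $\phi_{t+n+1}$ can be made equal to any vector $\phi$ with
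\begin{equation}\label{ball}
\|\phi\|\le\tanh^2(w/2)\,(1+Z)^b .
\end{equation}
Given such a $\phi$, take $(\phi_{t+n+1},w_{t+n+2})=\pm(\phi,-w)$, with the sign that makes $y_{t+n+2}\ge0$. By \eqref{upd}, the effect of the round is
$$
R'=R+\phi\phi^\top,\qquad R'\tth'=R\tth+w\phi,\qquad Z'=|\tth^\top\phi-w| .
$$

Write $R=\sum_{i=1}^nl_il_i^\top$ with a basis $l_1,\dots,l_n$, and put $\xi_i=l_i^\top\tth$. Then $R\tth=\sum_i\xi_il_i$. We use two types of round, each with an index $i$ and a gain $\alpha>0$. The formulas below are checked by expanding $R'$ and $R'\tth'$. The $l_j$ and $\xi_j$ not listed are unchanged.

\emph{Type A:} $\phi=\alpha l_i$. Then
$$
Z'=|\alpha\xi_i-w|,\qquad l_i'=\sqrt{1+\alpha^2}\,l_i,\qquad\xi_i'=\frac{\xi_i+w\alpha}{\sqrt{1+\alpha^2}} .
$$

\emph{Type B:} $\phi=\alpha(l_i+l_n)$ with $i<n$. With $\nu=\alpha^2/(1+\alpha^2)$,
\begin{gather*}
Z'=|\alpha(\xi_i+\xi_n)-w|,\qquad l_i'=\sqrt{1+\alpha^2}\,(l_i+\nu l_n),\qquad\xi_i'=\frac{\xi_i+w\alpha}{\sqrt{1+\alpha^2}},\\
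l_n'=\sqrt{1+\nu}\,l_n,\qquad\xi_n'=\frac{\xi_n-\nu\xi_i+w\alpha/(1+\alpha^2)}{\sqrt{1+\nu}} .
\end{gather*}

Let $N$ be large. First run $N$ rounds with $\phi$ equal to $N^{-1/2}$ times the initial $l_n$. They replace $(l_n,\xi_n)$ by $(\sqrt2\,l_n,(\xi_n+w\sqrt N)/\sqrt2)$. Then run one round of type A with $i=n$ and a small constant gain. Now $Z\asymp N^{1/2}$, all $l_i$ are $O(1)$, and
\begin{equation}\label{store}
\xi_n\asymp N^{1/2},\qquad\|l_n\|+\sum_{i<n}|\xi_i|=O(1).
\end{equation}
With the notation of Lemma \ref{primal}, run further rounds $k=1,\dots,K-1$ with gains $\alpha=\varepsilon_kN^{b\Delta_k/2}$, as follows:
\begin{itemize}
\item for $k<m$, type B with the index $i<n$ such that $i\equiv k\pmod{n-1}$;
\item for $k=m$, type A with $i=n$;
\item for $k>m$, type A with the index of round $k-n$.
\end{itemize}
The constants $\varepsilon_k>0$ are chosen successively, independently of $N$. By Lemma \ref{primal}, every gain tends to infinity with $N$. We claim that after round $k$, whose index is $i$,
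\begin{equation}\label{ind}
Z\ge cN^{a_{k+1}/2},\qquad\|l_i\|\le CN^{ba_k/2},\qquad\xi_i\ge w/2,
\end{equation}
and that \eqref{store} still holds if $k<m$.

Assume this for the earlier rounds. If $k<m$, the index $i$ was last used in round $k-n+1$, or never. If $k=m$, then $\|l_n\|=O(1)$. If $k>m$, the index was last used in round $k-n$, because rounds $m-n+1,\dots,m$ have distinct indices. In each case $\|\phi\|\le C\varepsilon_kN^{ba_k/2}$. Since $Z\ge cN^{a_k/2}$, \eqref{ball} holds for small $\varepsilon_k$. The formulas above give $Z'\ge c\alpha N^{1/2}$ for $k\le m$, by \eqref{store}, and $Z'\ge c\alpha$ for $k>m$, because $\xi_i\ge w/2$. This is the first part of \eqref{ind}. As $\alpha\to\infty$, the same formulas give the other two parts and show that a round of type B preserves \eqref{store}. The claim follows.

After $(n+2)(N+K)$ steps we have reached $Z^2\ge cN^\gamma$. Since $J_t$ is nondecreasing, $J_t\ge ct^\gamma$ for all large $t$.

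Finally, suppose the noise has been chosen up to a time $T_j$. Regard the state at $T_j$ as a new initial value. By the bound just proved, the noise can be extended to a time $T_{j+1}>T_j$ at which $\sum_{i\le T_{j+1}}y_i^2\ge T_{j+1}^{\gamma-1/j}$. Together with (i), this gives \eqref{single}.
\end{proof}

\section{Proof of Theorem \ref{T2}}

For these systems the growth is decided by how far the estimate can drift. We bound the drift first, and then show that the bound is attained where needed.

\begin{lem}\label{driftup}
Let $n=p=1$ and $|f(y)|=|y|^b$. For every admissible noise,
$$
|\tth_t|\le\begin{cases}C+C\log(R_{t+1}/R_0),&b\le1,\\ C(t+1)^{(b-1)/(2b)},&b>1.\end{cases}
$$
\end{lem}

\begin{proof}
Let $\eta=\min\{2,1+1/b\}$. If $|\tth_i\phi_i|\ge w$, the second formula of \eqref{upd} gives $|\tth_{i+1}|\le|\tth_i|$. Otherwise $|y_{i+1}|\le2w$, so $R_{i+2}\le CR_{i+1}$ and $|y_{i+1}|\le C|\phi_{i+1}|^{\eta-1}$. The first formula of \eqref{upd} then gives
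$$
|\tth_{i+1}|-|\tth_i|\le C\,\frac{|\phi_i||\phi_{i+1}|^{\eta-1}}{R_{i+1}}\le C\Big(\frac{|\phi_i|^\eta}{R_{i+1}}+\frac{|\phi_{i+1}|^\eta}{R_{i+2}}\Big).
$$
Hence $|\tth_t|\le C+C\sum_{i=0}^t|\phi_i|^\eta/R_{i+1}$. If $b\le1$, then $\eta=2$ and the sum is at most $\log(R_{t+1}/R_0)$. If $b>1$, then $\eta<2$, and H\"older's inequality bounds the sum by
$$
(t+1)^{1-\eta/2}\Big(\sum_{i=0}^t\phi_i^2R_{i+1}^{-2/\eta}\Big)^{\eta/2}
\le(t+1)^{(b-1)/(2b)}\Big(\int_{R_0}^\infty x^{-2/\eta}dx\Big)^{\eta/2}.
$$
The integral is finite.
\end{proof}

\begin{lem}\label{driftlow}
Put $M=N^{1/2}$ in case (i) of Theorem \ref{T2}. In case (ii), assume $b\ge1$, and put $M=\log N$ if $b=1$ and $M=N^{(b-1)/(2b)}$ if $b>1$. For all large $N$, some admissible noise leads in $O(N)$ steps to a state with
\begin{equation}\label{ready}
y_t\asymp N^{1/2},\qquad\tth_t\asymp M,\qquad R_t\asymp N/M^2 .
\end{equation}
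\end{lem}

\begin{proof}
As before, we may assume $y_0=0$. In case (i), apply the pair of noise values $(\varepsilon,-w)$ $N$ times, where $\varepsilon^{2b}=1/N$. For large $N$ we have $\tth_0\varepsilon^b\le w$. By induction and \eqref{upd}, after $j$ pairs the output is nonpositive and
$$
R=R_0+j\varepsilon^{2b},\qquad R\tth=R_0\tth_0+jw\varepsilon^b,\qquad\tth\varepsilon^b\le w .
$$
At $j=N$ we have $R\asymp1$ and $\tth\asymp N^{1/2}$. The two further noise values $w,0$ give \eqref{ready}.

In case (ii), we use the following block of amplitude $\varepsilon$. Starting from a zero output, prescribe $N+1$ outputs of modulus $\varepsilon$, with $f(y_i)y_{i+1}<0$ for consecutive ones, and then a zero output. By \eqref{upd}, $\tth$ is nondecreasing during the block, whose effect is
$$
R'=R+(N+1)\varepsilon^{2b},\qquad\tth'=\tth+\sum_{i=1}^N\frac{\varepsilon^{b+1}}{R+i\varepsilon^{2b}} .
$$
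The noise required has modulus at most $\varepsilon+\varepsilon^b\max\{|\tth|,|\tth'|\}$.

If $b=1$, take one block with $\varepsilon=w/(2\log N)$. It gives $\tth'=(1+o(1))\log N$, with noise at most $w/2+o(1)$. If $b>1$, first take $\varepsilon=N^{-1/(2b)}$. This gives $R'\asymp1$ and $\tth'\asymp M$, with noise $O(\varepsilon)$. Then take a block with $\varepsilon^b=\delta/M$. It increases $\tth$ by $O(\varepsilon^{1-b}\log N)=o(M)$, so it is admissible for a small constant $\delta$. In both cases we arrive at a time $t$ with $y_t=0$, $\tth_t\asymp M$ and $r\triangleq R_t\asymp N/M^2$.

Now let $y_{t+1}=x\in[0,w]$, and apply zero noise afterwards. Then $R_i\tth_i$ stays constant. As long as $R_i\le2r$, we have $\tth_i\ge\tth_t/2$, so $y_i\ge w$ implies $y_{i+1}=\tth_iy_i^b\ge2y_i$ for large $N$. Hence $x=w$ gives $R_{j+1}\ge2r$ for some $j\le t+C\log N$, while $x=0$ gives $R_{j+1}=r$. By continuity, some $x$ gives $R_{j+1}=2r$, that is, $\sum_{i=t+1}^jy_i^{2b}=r$. The terms with $y_i<w$ contribute $O(\log N)=o(r)$. From the first $y_i\ge w$ on, the outputs at least double at each step. So $y_j^{2b}\asymp r$ and $y_{j+1}\asymp Mr^{1/2}$. This is \eqref{ready} at time $j+1$.
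\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
We begin with the upper bounds. In case (i), apply Theorem \ref{T1}(i). In case (ii) with $b>1$, combine Lemma \ref{driftup} with Lemma \ref{peak}(ii) and (iii), noting that $\kappa(b,1-1/b)>1$. In case (ii) with $b\le1$, we have $|y_i|\le|\tth_{i-1}|R_i^{1/2}+w$. So Lemma \ref{driftup} gives
$$
q_i=1+|y_i|^{2b}/R_i\le C+CR_i^{b-1}\big(1+\log(R_i/R_0)\big)^{2b}.
$$
This is bounded if $b<1$. If $b=1$, it is $O(\log^2t)$ for $i\le t$, by Theorem \ref{T1}(i). Now \eqref{basic} gives $\sum_{i=1}^ty_i^2\le CW_t\max_{i<t}q_i$, as required.

We turn to the lower bounds. A suitable sign of $w_{i+1}=\pm w$ always gives $|y_{i+1}|\ge w$, so $J_t\ge w^2t$. This settles case (ii) with $b<1$. In the other cases, start from the state \eqref{ready}, write $z_k=y_{t+k}$, and apply the constant noise $-w$. By \eqref{upd}, as long as the outputs are positive,
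\begin{equation}\label{burst}
z_{k+1}=\frac{R_t\tth_t+w(z_0^b+\dots+z_{k-1}^b)}{R_t+z_0^{2b}+\dots+z_{k-1}^{2b}}\;z_k^b-w .
\end{equation}
In particular, $z_1^2\asymp M^2N^b$, which settles case (ii) with $b=1$.

In the remaining cases $M^2=N^\mu$, with $\mu=1$ in (i) and $\mu=1-1/b$ in (ii). Put $G_k=g_k+\mu g_{k-1}$, so that $G_0=1<G_1=b+\mu$. Let $j\ge1$ be the least index with $G_j=\kappa(b,\mu)$. Then $g_j>0$, since otherwise $G_j\le g_{j-1}\le G_{j-1}$. Hence
$$
G_{k+1}=b(G_k-G_{k-1})>0\quad(1\le k<j),\qquad G_0<G_1<\dots<G_j .
$$
We already know that $z_k\asymp N^{G_k/2}$ for $k=0,1$. If $j\ge2$, then $G_2>G_1$, that is, $(b-1)G_1>b$. Together with $G_1>b$, this forces $b+\mu>2$. Therefore
$$
R_t\tth_t\asymp N^{1-\mu/2}=o(z_0^b),\qquad R_t\asymp N^{1-\mu}=o(z_0^{2b}).
$$
By induction, \eqref{burst} gives $z_{k+1}\asymp(z_k/z_{k-1})^b\asymp N^{G_{k+1}/2}$ for $1\le k<j$. So an output with $z_j^2\asymp N^{\kappa(b,\mu)}$ occurs within $O(N)$ steps, which proves the lower bounds.
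\end{proof}

\end{document}
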